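# The Price of Valid Confidence Bounds in Noiseless Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Flynn and Reeb (2025) tighten the confidence bounds used by KernelUCB, and bound its regret for noiseless rewards and changing action sets. Their exact noiseless confidence bound is the tightest valid one. We show that validity itself limits the regret, and determine how much can be gained by giving it up. Let $W(n)$ be the sum of the first $n$ optimal recovery errors of the kernel. With any valid bound that is exact at observed points, the worst-case regret of KernelUCB is at least of order $W(T)$, even with two actions per round. With $K\le T$ actions per round, the minimax regret is of order $W(\sqrt{KT})$. These statements hold up to a logarithm for every continuous kernel of rank at least two, and up to constants for every Matérn kernel. For smoothness $\nu<d$, the regret drops from $T^{1-\nu/d}$ to $(KT)^{(1-\nu/d)/2}$. The optimal algorithm is randomised and as cheap to run as KernelUCB. We also give a deterministic algorithm with regret of order $W(\sqrt{KT\ln T})$, and prove that this logarithm cannot be removed in general.

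## 1 INTRODUCTION

An upper confidence bound is called valid if it lies above the unknown function $f^\star$ with high probability. KernelUCB plays the action with the largest such bound. Its regret is controlled by the sum of the confidence widths at the $T$ actions it plays, so a natural way to improve it is to find narrower valid bounds.

Flynn and Reeb (2025) take this approach, in a model where the action set changes from round to round. When rewards are noiseless, their exact bound is the largest value of any function consistent with the data and the norm constraint, so it cannot be narrowed further. The noiseless setting therefore lets us ask how far a perfect confidence bound is from an optimal algorithm.

In this work, we answer this question for action sets with at most $K$ elements. We subtract a slowly growing threshold from every width, which makes the bound invalid, and add a small amount of exploration. The resulting algorithm pays only for the $\lceil\sqrt{KT}\rceil$ largest of its $T$ widths. We prove that no algorithm does substantially better, and that valid bounds force KernelUCB to pay for all $T$. The table shows what this means for the Matérn kernel with $\nu<d$.

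| | General rate | $d=3$, $\nu=3/2$, $K$ fixed |
|---|---|---|
| Flynn and Reeb (2025), upper bound | $T^{\frac{\nu d+d^2}{2\nu^2+2\nu d+d^2}}\ln T$ | $T^{3/5}\ln T$ |
| Best upper bound from earlier methods | $\min\{T^{1-\nu/d},\sqrt{KT}\}$ | $T^{1/2}$ |
| KernelUCB with valid bounds, lower bound (ours) | $T^{1-\nu/d}$ | $T^{1/2}$ |
| Minimax regret, both bounds (ours) | $(KT)^{(1-\nu/d)/2}$ | $T^{1/4}$ |

Flynn and Reeb obtain $o(\sqrt T)$ regret for Matérn kernels with $\nu>d/\sqrt2$. For fixed $K$, our algorithm has $o(\sqrt T)$ regret for every continuous kernel.

## 2 PROBLEM STATEMENT

Let $k$ be a continuous kernel on a compact set $\mathcal X\subset\mathbb R^d$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The reward function satisfies $\|f^\star\|_{\mathcal H}\le B$. In round $t\le T$, the learner is shown a nonempty set $\mathcal X_t\subseteq\mathcal X$ of at most $K$ actions, picks $x_t\in\mathcal X_t$, and sees $y_t=f^\star(x_t)$. The learner knows $k,B,K,T$, and $2\le K\le T$ throughout. If $x_t^\star$ maximises $f^\star$ on $\mathcal X_t$, the regret is
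$$r_t=f^\star(x_t^\star)-f^\star(x_t),\qquad r_{1:T}=\sum_{t=1}^Tr_t .$$

The minimax regret $\mathfrak R_{T,K}$ is the infimum, over randomised learners, of the supremum of $\mathbb E[r_{1:T}]$ over $f^\star$ and sequences of action sets. Our lower bounds use sequences fixed in advance. Our upper bounds also allow $\mathcal X_t$ to depend on $f^\star$ and on the earlier rounds.

KernelUCB plays a maximiser of a function $u_{t-1}$ over $\mathcal X_t$. We allow $u_{t-1}$ to be randomised and to use everything the learner has seen. We call these functions:

- *$\delta$-valid* if $\mathbb P[u_t(x)\ge f^\star(x)]\ge1-\delta$ for each $t$ and $x$, whenever KernelUCB is run on any $f^\star$ with $\|f^\star\|_{\mathcal H}\le B$ and any fixed sequence of action sets;
- *interpolating* if $u_t(x_s)=y_s$ for all $s\le t$.

The first property is much weaker than anytime validity. Something like the second is needed for a lower bound, since adding a large constant to any bounded index makes it valid without changing its maximiser.

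**Notation.** We write $\phi(x)=k(\cdot,x)$ and $(a)_+=\max\{a,0\}$. For finite $S\subseteq\mathcal X$, let $\Pi_S$ be the orthogonal projection onto the span of $\phi(S)$, and let $\rho(x\mid S)=\|(I-\Pi_S)\phi(x)\|_{\mathcal H}$. When $S=\{x_1,\dots,x_t\}$, we write $\Pi_t$ and $\rho_t(x)$. The function $\mu_t=\Pi_tf^\star$ is the minimum-norm interpolant of the data. The *width* of round $t$ is $w_t=\rho_{t-1}(x_t)$, and $\Sigma_M$ is the sum of the $M$ largest of $w_1,\dots,w_T$ (all of them if $M\ge T$). For integer $m\ge0$ and real $n\ge1$, we define
$$a_m=\inf_{|S|\le m}\ \max_{x\in\mathcal X}\rho(x\mid S),\qquad W(n)=\sum_{0\le m<n}a_m,\qquad \underline W(n)=\max_{1\le m\le n}m\,a_m .$$
The number $a_m$ is the smallest uniform error with which the unit ball of $\mathcal H$ can be recovered from $m$ function values. It decreases to zero. Summing $a_m\le\underline W(n)/m$ gives
$$W(n)\le a_0+(1+\ln n)\,\underline W(n).\tag{1}$$
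The letter $c$ denotes a positive universal constant, which may change from line to line.

## 3 RELATED WORK

Noiseless kernel bandits have mostly been studied with the fixed action set $\mathcal X_t=\mathcal X$, following an open problem of Vakili (2022). For Matérn kernels with $\nu<d$, the optimal rate there is $T^{1-\nu/d}$ (Li and Scarlett, 2024; Salgia et al., 2024). Iwazaki (2025) showed that KernelUCB attains it up to logarithms. Estimates of Vazquez and Petit, described by Liu (2027), remove the logarithms, and Liu proves that the regret is bounded at $\nu=d$. The upper bounds for $\nu<d$ carry over to changing action sets. The lower bounds use large action sets and do not apply when $K$ is small. For noisy rewards and a fixed action set, Ma and Scarlett (2026) give a nearly tight lower bound for general kernels.

Dimension-free bounds for finitely many actions and exactly linear rewards go back to Long (1997) and Abe et al. (2003). Inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) gives regret of order $\sqrt{KT}$ in our setting, with no benefit from the decay of $a_m$. We use this sampling rule in Sec. 5.1. Our hard instances resemble apple tasting (Helmbold et al., 2000), for which Chase and Mehalel (2025) give deterministic mistake bounds of order $\sqrt{T\ln T}$.

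Several of our tools are borrowed. The trace exponential in Sec. 5.2 is the standard device for derandomising matrix Chernoff bounds (Wigderson and Xiao, 2008). Comparing widths with approximation errors through determinants is familiar from greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Lemma B.1 is the classical maximal volume argument.

The closest work is Flynn and Reeb (2025), whose protocol we adopt. Without noise, the bound used by their Kernel CMM-UCB algorithm is
$$\max\{f(x):\|f\|_{\mathcal H}\le B,\ f(x_s)=y_s\ \forall s\le t\}=\mu_t(x)+\sqrt{B^2-\|\mu_t\|_{\mathcal H}^2}\ \rho_t(x),\tag{2}$$
the optimal error bound of Golomb and Weinberger (1959). It is $0$-valid and interpolating, so Thm. 6.4 below applies to it.

## 4 TRIMMED CONFIDENCE BOUNDS

In this section, we construct the function that replaces the upper confidence bound.

### 4.1 Normalised Errors

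Let $\psi_t(x)=(I-\Pi_{t-1})\phi(x)/\rho_{t-1}(x)$, with $\psi_t(x)=0$ if $\rho_{t-1}(x)=0$. Let $z_t(x)=\langle f^\star,\psi_t(x)\rangle_{\mathcal H}$. The nonzero vectors among $\psi_1(x_1),\dots,\psi_T(x_T)$ are orthonormal. The reproducing property and Bessel's inequality therefore give
$$f^\star(x)-\mu_{t-1}(x)=z_t(x)\rho_{t-1}(x),\qquad|z_t(x)|\le B,\qquad\sum_{t=1}^Tz_t(x_t)^2\le B^2.\tag{3}$$
The bound in (2) allows for a large $z_t(x)$ at every action in every round. The last inequality in (3) shows that large values can occur only a few times among the actions played. We can therefore omit part of the bonus, provided that we occasionally test the actions we pass over.

### 4.2 Trimming

Fix an integer $M\ge1$. We define thresholds $\theta_t$ and *trimmed bounds* $v_t$ by
$$\theta_1=0,\qquad\theta_{t+1}=\theta_t+\frac{(w_t-\theta_t)_+}{M},\qquad v_t(x)=\mu_{t-1}(x)+B\,(\rho_{t-1}(x)-\theta_t)_+ .\tag{4}$$

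**Lemma 4.1.** *For every sequence of actions, every $t$ and every $x$,*
$$f^\star(x)-v_t(x)\le\theta_t|z_t(x)|,\qquad v_t(x)-f^\star(x)\le\theta_t|z_t(x)|+2B(\rho_{t-1}(x)-\theta_t)_+ .\tag{5}$$
*Moreover,*
$$\sum_{t=1}^T(w_t-\theta_t)_+=M\theta_{T+1}\le\Sigma_M.\tag{6}$$

The proof is in App. A.1. The thresholds require no knowledge of the numbers $a_m$.

## 5 KERNEL BANDITS

Both of our algorithms have the following form.

> **Algorithm 1: Trimmed KernelUCB**
>
> **Input:** an integer $M$ and an exploration rate $\eta>0$.
>
> For $t=1,\dots,T$:
> 1. Compute $v_t$ on $\mathcal X_t$.
> 2. Choose $x_t$ by the rule in Sec. 5.1 or Sec. 5.2, and observe $y_t$.
> 3. Update the threshold by (4).

### 5.1 Kernel RT-UCB

The randomised variant uses $M=\lceil\sqrt{KT}\rceil$ and $\eta=B/(2M)$. Let $\hat x_t$ maximise $v_t$ on $\mathcal X_t$, and let $g_t(x)=v_t(\hat x_t)-v_t(x)$. If $\theta_t=0$, it plays $\hat x_t$. Otherwise it plays each $x\in\mathcal X_t\setminus\{\hat x_t\}$ with probability
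$$p_t(x)=\frac{\eta\theta_t}{K\eta\theta_t+g_t(x)},$$
and plays $\hat x_t$ with the remaining probability $p_t(\hat x_t)\ge1/K$.

### 5.2 Kernel DT-UCB

The deterministic variant uses $\Lambda=\ln(6KT)$, $M=\lceil\sqrt{KT\Lambda}\rceil$ and $\eta=B\Lambda/(12M)$. It maintains a self-adjoint operator $H_t$, starting from $H_0=0$. With $q_t(x)=\langle\psi_t(x),e^{H_{t-1}}\psi_t(x)\rangle_{\mathcal H}$, it plays
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X_t}\{v_t(x)+\eta\theta_tq_t(x)\}$$
and sets
$$H_t=H_{t-1}+\sum_{x\in\mathcal X_t}\frac{\psi_t(x)\psi_t(x)^\top}{K+q_t(x)}-\frac14\psi_t(x_t)\psi_t(x_t)^\top .$$
Here $\psi\psi^\top$ is the outer product in $\mathcal H$. The extra bonus grows in directions that are often offered and rarely played. The operator $H_t$ acts on the span of at most $Kt$ features, so each round takes polynomial time. This algorithm is KernelUCB with an index that is interpolating but need not be valid.

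## 6 THEORETICAL ANALYSIS

We first bound the regret of our algorithms. We then give lower bounds for all learners, for KernelUCB with valid bounds, and for deterministic learners.

### 6.1 Cumulative Regret Bounds

The usual optimism argument shows that KernelUCB with (2) has regret at most $2B\Sigma_T$. Trimming replaces $\Sigma_T$ by $\Sigma_M$.

**Theorem 6.1.** *With $M$ as in Sec. 5.1, Kernel RT-UCB satisfies $\mathbb E[r_{1:T}]\le5B\,\mathbb E[\Sigma_M]$. With $M$ as in Sec. 5.2, Kernel DT-UCB always satisfies $r_{1:T}\le9B\,\Sigma_M$.*

**Lemma 6.2.** *For every sequence of actions and every integer $M\ge1$, we have $\Sigma_M\le13\,W(M)$.*

Both are proved in App. A. Together they give
$$\mathfrak R_{T,K}\le65\,B\,W(\sqrt{KT}),\tag{7}$$
and the bound $117\,B\,W(\sqrt{KT\ln(6KT)})$ for Kernel DT-UCB. Since $a_m\to0$, the right side of (7) is $o(\sqrt T)$ for fixed $K$. For KernelUCB with (2), Lemma 6.2 gives the bound $26\,B\,W(T)$.

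### 6.2 Lower Bounds for All Learners

**Theorem 6.3.** *For every kernel,*
$$\mathfrak R_{T,K}\ge\tfrac1{72}B\,\underline W(\sqrt{KT}).$$
*If $\mathcal X$ is connected and $K\le\sqrt T$, then also*
$$\mathfrak R_{T,K}\ge cB\,\big(W(\sqrt{KT})-W(\log_2T)\big).$$

By (1), the first bound matches (7) up to a logarithmic factor and the single term $a_0$. The second matches it up to a universal constant and the first $\lceil\log_2T\rceil$ terms of the sum.

The idea is to find $m$ actions, any one of which could hide a reward of order $Ba_m$ that is invisible from the others. We offer them in groups, together with a slightly better safe action. Testing all of them costs about $Bma_m$. Each can be offered for about $KT/m$ rounds, so leaving one untested risks about $Ba_mKT/m$. Testing is thus unavoidable up to $m\approx\sqrt{KT}$. The second bound combines many values of $m$ in one instance (see App. B).

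### 6.3 Lower Bounds for Valid Confidence Bounds

A valid bound makes KernelUCB test each of these actions the first time it appears, so we can take $m$ of order $T$.

**Theorem 6.4.** *Consider KernelUCB with any $\delta$-valid interpolating bounds. For every kernel, its worst-case expected regret with at most two actions per round is at least*
$$c(1-\delta)B\,\underline W(T).$$
*If $\mathcal X$ is connected and $T\ge4$, it is also at least $c(1-\delta)B\,\big(W(T)-W(\log_2T)\big)$.*

In particular, lowering the confidence level to any positive constant does not help.

### 6.4 Lower Bounds for Deterministic Learners

**Theorem 6.5.** *Let $k(x,x')=x^\top x'$ on the unit ball of $\mathbb R^d$, with $d\ge KT$ and $T\ge256K$. The worst-case regret of every deterministic learner is at least $cB\sqrt{KT\ln(T/K)}$.*

The proof is in App. C. For this kernel, $a_m=1$ for all $m<d$. Hence, if also $K\le\sqrt T$, the optimal regret is of order $B\sqrt{KT}$ with randomisation and $B\sqrt{KT\ln T}$ without it. Each of our algorithms is optimal in its class on this example.

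### 6.5 The Matérn Kernel

On $[0,1]^d$, the RKHS of the Matérn kernel with smoothness $\nu>0$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (Wendland, 2005). For $s>d/2$, the optimal uniform error for recovering the unit ball of $H^s([0,1]^d)$ from $m$ values is of order $m^{-s/d+1/2}$ (Novak and Triebel, 2006). Thus $a_m\asymp(m+1)^{-\nu/d}$.

**Corollary 6.6.** *For the Matérn kernel on $[0,1]^d$ and all $2\le K\le T$, with constants depending only on the kernel and $d$,*
$$\mathfrak R_{T,K}\asymp\begin{cases}B\,(KT)^{(1-\nu/d)/2},&\nu<d,\\ B\ln T,&\nu=d,\\ B,&\nu>d.\end{cases}$$
*For $\nu<d$, the worst-case regret of KernelUCB with (2) is of order $BT^{1-\nu/d}$ for every $K\ge2$.*

*Proof.* The upper bounds are in Sec. 6.1. For $\nu\ne d$, the lower bounds are the first parts of Thms. 6.3 and 6.4. For $\nu=d$ and large $T$, use $\mathfrak R_{T,K}\ge\mathfrak R_{T,2}$ and the second part of Thm. 6.3. Its first part covers bounded $T$. ∎

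At $\nu=d$, the bounded regret that Liu (2027) proves for a fixed action set is therefore impossible once the action sets change, even if each has only two elements.

## 7 CONCLUSION

We showed that in noiseless kernel bandits with $K$ actions per round, an optimal learner loses over $T$ rounds roughly what KernelUCB with the tightest valid bound loses over $\sqrt{KT}$ rounds. Trimmed confidence bounds achieve this, and deterministic learners can do so at a logarithmic cost that is sometimes necessary.

Our results have some limitations. They concern exact rewards and worst-case action sets, and randomly drawn action sets may be easier. Thm. 6.4 does not cover the relaxations of (2) with positive regularisation, which are looser but not interpolating. We do not know whether the term $W(\log_2T)$ in Thm. 6.3 can be dropped, or whether deterministic learners need the extra logarithm for Matérn kernels.

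## A Regret Analysis

### A.1 Proof of Lemma 4.1

By (3),
$$|f^\star(x)-\mu_{t-1}(x)|=|z_t(x)|\rho_{t-1}(x)\le\theta_t|z_t(x)|+B(\rho_{t-1}(x)-\theta_t)_+ .$$
Both inequalities in (5) follow.

The equality in (6) is the sum of the updates in (4). For the inequality, let $b$ be the $M$th largest width, or $0$ if $M>T$. If $w_t\le\theta_t$, then $\theta_{t+1}=\theta_t$. Otherwise $\theta_{t+1}=(1-\frac1M)\theta_t+\frac1Mw_t$. In both cases, using convexity in the second,
$$(\theta_{t+1}-b)_+\le(\theta_t-b)_++\tfrac1M(w_t-b)_+ .$$
Summing gives $M\theta_{T+1}\le Mb+\sum_t(w_t-b)_+=\Sigma_M$. ∎

### A.2 Proof of Theorem 6.1 for Kernel RT-UCB

Let $\mathbb E_t$ denote expectation given the earlier rounds and $\mathcal X_t$, and abbreviate $z_t=z_t(x_t)$. By (5),
$$r_t\le\theta_t|z_t(x_t^\star)|-g_t(x_t^\star)+g_t(x_t)+\theta_t|z_t|+2B(w_t-\theta_t)_+ .$$
Suppose $\theta_t>0$. The definition of $p_t$ gives $\mathbb E_t[g_t(x_t)]\le K\eta\theta_t$. It also gives $\eta\theta_t/p_t(x)\le K\eta\theta_t+g_t(x)$ for all $x\in\mathcal X_t$, including $\hat x_t$. By the AM–GM inequality,
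$$\theta_t|z_t(x_t^\star)|\le\frac{\eta\theta_t}{p_t(x_t^\star)}+\frac{\theta_t}{4\eta}\,p_t(x_t^\star)\,z_t(x_t^\star)^2\le K\eta\theta_t+g_t(x_t^\star)+\frac{\theta_t}{4\eta}\mathbb E_t[z_t^2].$$
Therefore
$$\mathbb E_t[r_t]\le\mathbb E_t\Big[\theta_t\Big(2K\eta+\frac{z_t^2}{4\eta}+|z_t|\Big)+2B(w_t-\theta_t)_+\Big].$$
This also holds when $\theta_t=0$, because then $g_t(x_t)=0$.

We take expectations and sum over $t$. Inside the expectation we use $\theta_t\le\theta_{T+1}$, (3), (6) and $\sum_t|z_t|\le B\sqrt T$. This gives
$$\mathbb E[r_{1:T}]\le\Big(2KT\eta+\frac{B^2}{4\eta}+B\sqrt T+2BM\Big)\mathbb E[\theta_{T+1}].$$
Since $\eta=B/(2M)$ and $M^2\ge KT$, the bracket is at most $5BM$. The claim follows from (6). ∎

### A.3 Proof of Theorem 6.1 for Kernel DT-UCB

Fix a run. We take traces on the span of the features of all offered actions, which has dimension at most $KT$. Write $H_t-H_{t-1}=X=A-\frac14U$, where $A$ is the sum in the update and $U=\psi_t(x_t)\psi_t(x_t)^\top$. Then $0\preceq A\preceq I$, $U^2=U$ and $\|X\|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $X^2\preceq2A^2+\frac18U^2$,
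$$e^X\preceq I+3A-\tfrac18U .$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{H+X}\le\operatorname{tr}(e^He^X)$ for symmetric matrices $H$ and $X$. Hence
$$\operatorname{tr}e^{H_t}\le\operatorname{tr}e^{H_{t-1}}+3\sum_{x\in\mathcal X_t}\frac{q_t(x)}{K+q_t(x)}-\frac{q_t(x_t)}8\le\operatorname{tr}e^{H_{t-1}}+3K-\frac{q_t(x_t)}8 .$$
Summing gives $\operatorname{tr}e^{H_T}+\frac18\sum_tq_t(x_t)\le4KT$. In particular, $H_T\preceq\ln(4KT)I$. Evaluating this at $f^\star$ and using (3), we obtain
$$\sum_tq_t(x_t)\le32KT,\qquad\sum_t\sum_{x\in\mathcal X_t}\frac{z_t(x)^2}{K+q_t(x)}\le B^2\ln(4KT)+\frac{B^2}4\le B^2\Lambda.\tag{8}$$

By (5) and AM–GM,
$$f^\star(x_t^\star)\le v_t(x_t^\star)+\eta\theta_t\big(K+q_t(x_t^\star)\big)+\frac{\theta_t}{4\eta}\cdot\frac{z_t(x_t^\star)^2}{K+q_t(x_t^\star)} .$$
The selection rule lets us replace $x_t^\star$ by $x_t$ in the sum of the first two terms. Applying (5) again,
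$$r_t\le2B(w_t-\theta_t)_++\theta_t\Big[|z_t(x_t)|+\eta\big(K+q_t(x_t)\big)+\frac1{4\eta}\cdot\frac{z_t(x_t^\star)^2}{K+q_t(x_t^\star)}\Big].$$
By (3), (6) and (8),
$$r_{1:T}\le\theta_{T+1}\Big(2BM+B\sqrt T+33KT\eta+\frac{B^2\Lambda}{4\eta}\Big).$$
With $\eta=B\Lambda/(12M)$ and $M^2\ge KT\Lambda$, the bracket is at most $(2+1+\frac{11}4+3)BM\le9BM$. The claim follows from (6). ∎

### A.4 Proof of Lemma 6.2

Fix $n\le\min\{M,T\}$, and let $w_{(n)}$ be the $n$th largest width. Let $G$ be the kernel matrix of the actions in the $n$ rounds with the largest widths, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its determinant is the product of the squared distances from each selected feature to the span of the earlier selected features. Omitting rounds only increases these distances, so $\det G\ge w_{(n)}^{2n}$.

By the Eckart–Young theorem, $\sum_{i>m}\lambda_i$ is the least total squared distance from these $n$ features to a subspace of dimension at most $m$. It is therefore at most $na_m^2$. Taking $m=\lfloor i/2\rfloor$ gives $\lambda_i\le(2n/i)\,a_{\lfloor i/2\rfloor}^2$. Since $n^n/n!\le e^n$,
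$$w_{(n)}\le(\det G)^{1/(2n)}\le\sqrt{2e}\,\Big(\prod_{i=1}^na_{\lfloor i/2\rfloor}\Big)^{1/n}.$$
Carleman's inequality states that $\sum_{n\le M}(b_1\cdots b_n)^{1/n}\le e\sum_{i\le M}b_i$ for nonnegative $b_i$. It gives $\Sigma_M\le e\sqrt{2e}\cdot2W(M)\le13W(M)$. ∎

## B Lower Bounds for General Kernels

We prove Thms. 6.3 and 6.4 from a common construction, which we develop first.

### B.1 Useful Lemmas

If $\rho(x\mid S)>0$, a multiple of $(I-\Pi_S)\phi(x)$ vanishes on $S$, equals any given $b\ge0$ at $x$, and has norm $b/\rho(x\mid S)$. The first lemma finds many points at which such functions have small norm.

**Lemma B.1.** *Let $S$ be finite, $p\ge1$ and $a_{|S|+p-1}>0$. There is a set $G$ of $p$ points such that $\rho(x\mid S\cup(G\setminus\{x\}))\ge a_{|S|+p-1}$ for all $x\in G$.*

*Proof.* Choose $p$ points that maximise the Gram determinant of their projected features $(I-\Pi_S)\phi(x)$. The maximum exists by compactness. It is positive, because points can be chosen one at a time, each at distance at least $a_{|S|+p-1}$ from the current span.

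For each chosen $x$, the determinant equals $\rho(x\mid S\cup(G\setminus\{x\}))^2$ times the determinant for the other points. Thus $x$ maximises $\rho(\cdot\mid S\cup(G\setminus\{x\}))$ over $\mathcal X$. This maximum is at least $a_{|S|+p-1}$ by definition. ∎

A *trap* consists of a function $f_0$ with $\|f_0\|_{\mathcal H}\le B/2$ and a finite list of triples $(s_i,G_i,\Delta_i)$. Here $s_i$ is a *safe* action, $G_i$ is a set of between $1$ and $K-1$ *hidden* actions, and $\Delta_i>0$. Writing $\mathcal A_i=G_i\cup\{s_i\}$, we require for every $x\in G_i$ that
$$\Delta_i\le f_0(s_i)-f_0(x)\le2\Delta_i,\qquad B\,\rho\big(x\mid\mathcal A_1\cup\dots\cup\mathcal A_{i-1}\cup(\mathcal A_i\setminus\{x\})\big)\ge6\Delta_i.\tag{9}$$
The *size* of the trap is $\sum_i|G_i|$ and its *weight* is $R=\sum_i|G_i|\Delta_i$.

**Lemma B.2.** *Suppose there is a trap of weight $R$.*

*(a) If $Q>0$ and $\sum_i\lceil Q/\Delta_i\rceil\le T$, then $\mathfrak R_{T,K}\ge\frac12\min\{R,Q\}$.*

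*(b) If its size is at most $T/2$, then KernelUCB with $\delta$-valid interpolating bounds has expected regret at least $(1-\delta)R$ on an instance with at most two actions per round.*

*Proof.* Let $x\in G_i$. By (9), $x$ belongs to none of $\mathcal A_1,\dots,\mathcal A_{i-1}$. Moreover, there is a function $f_x$ of norm at most $B$ that equals $f_0$ on the conditioning set in (9) and satisfies
$$f_x(x)=f_0(x)+3\Delta_i\ge f_0(s_i)+\Delta_i .$$
In both parts, any rounds left over at the end offer a single action.

(a) For each $i$ in order, offer $\mathcal A_i$ for a block of $\lceil Q/\Delta_i\rceil$ rounds. Fix a learner. For $x\in G_i$, let $E_x$ be the event that $x$ is not played in block $i$. If every $E_x$ has probability at most $1/2$ under $f_0$, the expected regret under $f_0$ is at least $R/2$.

Otherwise, fix $x\in G_i$ for which this probability exceeds $1/2$. Run the learner on $f_0$ and on $f_x$ with the same random seed. The runs agree until $x$ is played or block $i$ ends, so $E_x$ has the same probability under $f_x$. On $E_x$, each round of block $i$ earns at most $f_0(s_i)$, and so has regret at least $\Delta_i$ under $f_x$. The expected regret is at least $Q/2$.

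(b) For each $i$ in order and each $x\in G_i$, offer $\{s_i\}$ and then $\{s_i,x\}$. Let $t$ be the second of these rounds. The functions $f_0$ and $f_x$ agree at all actions offered before round $t$, so $u_{t-1}(x)$ has the same distribution under both. Validity under $f_x$ and interpolation show that, under $f_0$, with probability at least $1-\delta$,
$$u_{t-1}(x)\ge f_x(x)>f_0(s_i)=u_{t-1}(s_i).$$
KernelUCB then plays $x$ and loses at least $\Delta_i$. Summing over the hidden actions proves the claim. ∎

**Lemma B.3 (One scale).** *If $m\ge1$ and $a_m>0$, there is a trap of size $m$ with $\lceil m/(K-1)\rceil$ triples, each having $\Delta_i=Ba_m/6$.*

*Proof.* Apply Lemma B.1 with $S=\emptyset$ and $p=m+1$. Use one of the points as the safe action in every triple, and split the other $m$ into groups of at most $K-1$. There is a function $f_0$ of norm at most $B/6$ that equals $Ba_m/6$ at the safe action and vanishes at the others. Both conditions in (9) hold. ∎

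To combine scales, one function $f_0$ must supply gaps of many sizes. It need not be constant on the hidden actions, so we use a grid of safe actions at each scale.

**Lemma B.4 (Many scales).** *Let $\mathcal X$ be connected, $n\ge2$ and $L\ge\max\{K,\log_2n\}$. Suppose that $V:=W(n)-W(L)>160\,\underline W(n)$. There is a trap of size at most $n/2$ and weight at least $BV/128$, with*
$$\sum_i\frac1{\Delta_i}\le\frac{384\,n^2}{KBV}.$$

*Proof.* By scaling, assume $B=1$.

*Step 1: scales.* A *scale* is a power of two $m$ with $L/2<m<n$. There are at most $\log_2n\le L$ scales. Since $a_m$ is nonincreasing, the sum of $ma_m$ over all scales is at least $V$. Call a scale *good* if
$$ma_m\ge\frac V{4L}\qquad\text{and}\qquad ma_m\ge\frac V{16}\sqrt{\frac mn}.\tag{10}$$
Scales failing the first condition contribute at most $V/4$ to the sum. So do those failing the second, because $\sum_m\sqrt{m/n}<4$. Hence the good scales contribute at least $V/2$.

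Let $\bar a$ be the largest $a_m$ over the scales. Then $\bar a\le a_1$ and $\bar a\le2\underline W(n)/L\le V/(80L)$. For a good scale, (10) gives
$$\frac{5\bar a}{a_m}\le\min\Big\{\frac m4,\ \frac{\sqrt{mn}}L\Big\}.\tag{11}$$
In particular $m\ge20$, so $m/4$ is an integer.

*Step 2: safe actions.* Let $x',x''$ maximise $\|\phi(x')-\phi(x'')\|_{\mathcal H}$, and call the maximum $D$. Then $D\ge\max_x\rho(x\mid\{x'\})\ge a_1\ge\bar a$. Define
$$f_0=\frac{\bar a}{2D^2}\big(\phi(x')-\phi(x'')\big).$$
Its norm is at most $1/2$. By Cauchy–Schwarz and connectedness, its range is an interval $\mathcal I$ of length exactly $\bar a/2$.

For each good $m$, let $\Delta^{(m)}=a_m/8$. Form a set $Z_m$ by choosing, for each integer multiple of $\Delta^{(m)}$ in $\mathcal I$, one point where $f_0$ takes that value. Then $|Z_m|\le4\bar a/a_m+1\le5\bar a/a_m$.

*Step 3: hidden actions.* Go through the good scales in increasing order. At scale $m$, apply Lemma B.1 with $p=m/4$, and with $S$ consisting of $Z_m$ and all points from earlier scales. By (11), each scale $m'$ adds at most $m'/2$ points, so $|S|+p<m$. The feature of each new hidden action is therefore at distance at least $a_m\ge6\Delta^{(m)}$ from the span of all other features chosen so far.

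Give each hidden action of scale $m$ the weight $\Delta^{(m)}$. The total weight is $\sum_{m\text{ good}}ma_m/32\ge V/64$. After replacing $f_0$ by $-f_0$ if necessary, at least half of it lies on actions whose value is in the lower half of the range. We keep only these actions.

Since $2\Delta^{(m)}\le\bar a/4$, each kept action $x$ of scale $m$ has some $s\in Z_m$ with $\Delta^{(m)}\le f_0(s)-f_0(x)\le2\Delta^{(m)}$. Assign $x$ to one such $s$. At each scale, split the actions assigned to each $s$ into as few groups of size at most $K-1$ as possible. Listed in increasing order of scale, these groups form a trap. Its weight is at least $V/128$ and its size is at most $\sum_mm/4\le n/2$.

*Step 4: the sum of inverse gaps.* By (11) and $L\ge K$, the number of triples at scale $m$ is at most
$$|Z_m|+\frac m{4(K-1)}\le\frac{\sqrt{mn}}K+\frac m{2K}\le\frac{3\sqrt{mn}}{2K}.$$
By (10), $1/\Delta^{(m)}\le128\sqrt{mn}/V$. Scale $m$ thus contributes at most $192\,mn/(KV)$ to $\sum_i1/\Delta_i$. The scales sum to less than $2n$, which gives the stated bound. ∎

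### B.2 Proof of Theorem 6.3

Let $1\le m\le\sqrt{KT}$ with $a_m>0$, and take the trap of Lemma B.3, with $\Delta=Ba_m/6$ and $N$ triples. We have $N\le m\le T$ and $N\le2m/K+1$, so $Nm\le3T$. Choose
$$Q=\lfloor T/N\rfloor\Delta\ge\frac{T\Delta}{2N}\ge\frac{m\Delta}6 .$$
Lemma B.2(a) gives $\mathfrak R_{T,K}\ge m\Delta/12=Bma_m/72$. This proves the first bound.

Now let $\mathcal X$ be connected. Put $n=\sqrt{KT}\le T$, $L=\max\{K,\log_2T\}$ and $V=W(n)-W(L)$. If $V\le160\underline W(n)$, the first bound gives $\mathfrak R_{T,K}\ge cBV$. Otherwise, take the trap of Lemma B.4 and $Q=BV/768$. It has at most $n/2$ triples, so
$$\sum_i\lceil Q/\Delta_i\rceil\le\frac n2+\frac{384\,Qn^2}{KBV}\le T,$$
and Lemma B.2(a) applies. In both cases,
$$\mathfrak R_{T,K}\ge cB\,\big(W(\sqrt{KT})-W(\max\{K,\log_2T\})\big).\tag{12}$$

If $K\le\log_2T$, this is the claim. Suppose $\log_2T<K\le\sqrt T$, so that $T\ge4$. Applying (12) with two actions gives
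$$\mathfrak R_{T,K}\ge\mathfrak R_{T,2}\ge cB\,\big(W(\sqrt{2T})-W(\log_2T)\big)\ge cB\,\big(W(K)-W(\log_2T)\big).$$
Averaging this with (12) completes the proof. ∎

### B.3 Proof of Theorem 6.4

Lemmas B.3 and B.2(b) give expected regret at least $(1-\delta)B\,\underline W(T/2)/6$. Since $a_m$ is nonincreasing and $T\le3\lfloor T/2\rfloor$, we have $\underline W(T)\le3\underline W(T/2)$. This proves the first bound.

For the second, let $V=W(T)-W(\log_2T)$. If $V\le160\underline W(T)$, the first bound suffices. Otherwise, apply Lemma B.4 with $K=2$, $n=T$ and $L=\log_2T$, followed by Lemma B.2(b). ∎

## C Proof of Theorem 6.5

By scaling, assume $B=1$. Fix a deterministic learner and a unit vector $h$. We construct the action sets by simulating the learner on the reward function $x\mapsto\frac12h^\top x$. Either the learner explores too much, or we find one direction $\xi$ that it has neglected at many scales at once.

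**Parameters.** Let $J\ge0$ be the largest integer with $16\cdot32^J\le\sqrt{T/K}$. Then $J+1\ge c\ln(T/K)$. Let $N_0=\sqrt{KT/(J+1)}$. Since $\sqrt{KT}\ge32^J\ge8^J\sqrt{J+1}$, we have $N_0\ge8^J$. Put
$$n=\lfloor N_0/8^J\rfloor,\qquad N=n8^J\in[N_0/2,N_0],\qquad\beta_l=8^{l-J}.$$

**Attempts.** The simulation consists of attempts, each with levels $l=0,\dots,J$. Level $l$ has $128^{J-l}$ *clusters*, each containing $2(K-1)32^l$ vectors. All vectors of a level are orthonormal. At level $0$, they are chosen orthogonal to $h$ and to all vectors of earlier attempts.

At level $l$, split each cluster into groups of $K-1$ vectors. For each group $G$, offer the two sets
$$G\cup\{\tfrac12\beta_lh\}\qquad\text{and}\qquad(-G)\cup\{\tfrac12\beta_lh\}$$
for $n8^l$ rounds each. A vector is *tested* if it or its negative is played during this level. In the simulation, each such play has regret $\beta_l/4$.

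If at least a quarter of the vectors of the level are tested, the attempt *fails* and ends. Otherwise, at least half of the clusters have at least half of their vectors untested, and we continue as follows.

- If $l<J$, keep exactly half of the clusters, each with exactly half of its vectors, all untested. Divide the kept clusters into families of 64. Within a family, for each index $i$, transform the $i$th kept vectors of its 64 clusters by a $64\times64$ orthogonal matrix with entries $\pm1/8$ (a normalised Hadamard matrix). The vectors obtained from one family form one cluster of level $l+1$. They are orthonormal, and the numbers of clusters and vectors are as required.
- If $l=J$, the attempt *succeeds*, and we let $\xi$ be an untested vector of level $J$.

Level $l$ lasts $4n\cdot128^J2^l$ rounds, so an attempt ending at level $l$ lasts fewer than $8n\cdot128^J2^l$ rounds. This is at most $8N\cdot32^J\le T/2$. We start new attempts until one succeeds or at least $T/2$ rounds have been used. Any remaining rounds offer $\{0\}$. Every level-$0$ vector is offered in some round, so at most $(K-1)T+1\le d$ dimensions are needed. The result is a fixed sequence of action sets.

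**If every attempt fails.** Level $l$ has $2(K-1)128^J4^{-l}$ vectors. A failure at this level therefore costs at least
$$\frac14\cdot2(K-1)128^J4^{-l}\cdot\frac{\beta_l}4=\frac{(K-1)16^J2^l}8 .$$
This is at least $(K-1)/(64N)$ per round of the attempt. The attempts fill at least $T/2$ rounds, so the regret on $x\mapsto\frac12h^\top x$ is at least $KT/(256N)$.

**If an attempt succeeds.** Distinct clusters are built from disjoint families. By downward induction on $l$, the vector $\xi$ is a combination, with coefficients $\pm\beta_l$, of $\beta_l^{-2}$ untested vectors of level $l$ that lie in distinct clusters. Hence $\xi$ is orthogonal to every action played in the simulation.

Let $f^\star(x)=\frac12(h+\xi)^\top x$, which has norm at most $1$. The learner sees the same rewards on $f^\star$ as in the simulation, so it plays the same actions. At level $l$, the $\beta_l^{-2}$ vectors above lie in distinct groups. For each of them, there are $n8^l$ rounds in which a reward of $\beta_l/2$ is available and the learner earns at most $\beta_l/4$. Each level thus has regret at least
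$$\beta_l^{-2}\cdot n8^l\cdot\frac{\beta_l}4=\frac N4,$$
and the total regret is at least $(J+1)N/4$.

In either case, the regret is at least
$$\min\Big\{\frac{KT}{256N},\ \frac{(J+1)N}4\Big\}\ge\frac{\sqrt{KT(J+1)}}{256}\ge c\sqrt{KT\ln(T/K)}.\qquad∎$$
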